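# Tight Bayesian Regret for Stochastic Bandits with Directed Graph Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian stochastic bandits in which an action also reveals the rewards of its out-neighbors in a feedback graph. The graph may be directed, random and time-varying. Liu, Buccapatnam and Shroff bounded the regret of Thompson Sampling and of two Information Directed Sampling (IDS) policies by $\sqrt{\frac12H\sum_t\chi(G_t)}$, where $H$ is the entropy of the optimal action and $\chi$ is the clique cover number. They asked whether the independence number $\beta$ can replace $\chi$. We settle this question for directed graphs. With $K$ actions, unmodified Thompson Sampling has regret $O\big(\sqrt{H\sum_t\beta(G_t)\log\log K}\big)$, and no policy can avoid the factor $\log\log K$. The best earlier bound had $\log(KT)$ in its place and needed forced exploration. We then determine the worst-case Bayesian regret up to universal constants for every prior law of the optimal action, every $\beta$ and every horizon $T$. Thompson Sampling attains it without knowing the graphs. The two IDS policies satisfy the entropy bound with $\log T$ in place of $\log\log K$. This is tight for them, and they can lose a factor $\sqrt K$ to Thompson Sampling. An equal mixture of either policy with Thompson Sampling is optimal.

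## 1 Introduction

In a bandit problem with graph feedback, a decision maker picks one of $K$ actions in each round. It earns the reward of that action and also sees the rewards of the action's out-neighbors (Mannor and Shamir 2011). Such feedback is often one-sided. A retailer who stocks a large quantity learns what every smaller stock would have earned, but not conversely. The graph of this example is a transitive tournament. Its clique cover number is $K$ and its independence number is $1$.

Liu, Buccapatnam and Shroff (2018), henceforth LBS, analyzed Thompson Sampling (TS-N) and two graph-aware policies (IDS-N and IDSN-LP) in the Bayesian version of this model. Their main theorem bounds the regret of all three by

$$\sqrt{\tfrac12H\sum_{t\le T}\chi(G_t)}.\tag{1}$$

They asked for a bound in terms of the independence number $\beta(G_t)$, and expected the IDS policies to improve on TS-N by using the graph.

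Liu, Zheng and Shroff (2018) replaced $\chi$ in (1) by the size $\mathrm{mas}$ of a largest acyclic induced subgraph. This equals $\beta$ for undirected graphs, but it is still $K$ for the transitive tournament. By adding uniform exploration to TS-N, they also obtained a bound of order $\sqrt T+\sqrt{H\sum_t\beta(G_t)\log(KT)}$. To our knowledge these are the best entropy bounds for directed graphs. We make the following contributions.

- **The sharp entropy bound.** TS-N has regret $O\big(\sqrt{H\sum_t\min\{\mathrm{mas}(G_t),\,\beta(G_t)\log\log(eK)\}}\big)$ for every prior and every graph sequence (Theorem 1, Corollary 1). The factor $\log\log(eK)$ is necessary for every policy, even with a fixed known graph and independent Bernoulli actions (Corollary 3). Thus (1) is false with $\beta$ in place of $\chi$, whatever the constant.

- **The exact dependence on the prior.** We define an explicit function $\Phi(\alpha_1,\beta,T)$ of the law $\alpha_1$ of the optimal action. TS-N has regret $O(\Phi)$ (Theorem 3). For every triple $(\alpha_1,\beta,T)$, some instance forces regret $\Omega(\Phi)$ on every policy (Theorem 4).

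- **The IDS policies.** IDS-N and IDSN-LP have regret at most $2+\sqrt{H\sum_t\beta(G_t)\log(eT)}$ (Theorem 2). On a transitive tournament they can have regret $\Omega(\sqrt{KT})$ while TS-N has regret $O(\sqrt T)$ (Theorem 5). Following TS-N with probability one half in each round gives them all the guarantees of TS-N.

## 2 Related Work

Tossou, Dimitrakakis and Dubhashi (2017) and LBS extended the information-ratio analysis of Russo and Van Roy (2016) to feedback graphs. The closest later work is that of Liu, Zheng and Shroff (2018), described above. Hao, Lattimore and Qin (2022) analyze IDS with a shifted information ratio. With a single context their bound is $O(\sqrt{\beta T\log K\log(KT)})$. In the frequentist setting, Cohen, Hazan and Koren (2016) handle hidden directed graphs by elimination, using Turán's theorem. Lykouris, Tardos and Wali (2020) give gap-dependent bounds for TS-N on undirected graphs.

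For adversarial rewards, the independence number determines the regret up to logarithmic factors (Alon et al. 2014; 2015; Zimmert and Lattimore 2019). Eldowa et al. (2023) prove $O(\sqrt{\beta T\log(eK/\beta)})$ for undirected graphs. Chen, He and Zhang (2023) find the exact order for disjoint unions of cliques. These results do not depend on a prior.

Without side observations, Bubeck and Liu (2013) prove an $O(\sqrt{KT})$ bound for Thompson Sampling. Liu and Li (2016) find its dependence on the prior in a two-model problem. Shufaro et al. (2024) give entropy-dependent lower bounds that are tight up to $\sqrt{\log K}$.

We borrow several ideas:

- Inserting a confidence bound into the regret of Thompson Sampling is due to Russo and Van Roy (2014), and Lemma 4 follows the refinement of Bubeck and Liu (2013).
- The square-root potential in Lemma 3 adapts Lattimore and Szepesvári (2019).
- Kirschner et al. (2021) observed that IDS is nearly greedy, as in Proposition 2.
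- Lemma 2 is a variant of the graph lemmas of Alon et al. (2015).
- Theorem 4 combines a mixture argument of the kind used by Chen, He and Zhang (2023) with action-dependent gaps, as in Lattimore (2015).

The main new tools are Proposition 3 and the multi-scale constructions of Section 6.

## 3 Problem Formulation

### 3.1 Stochastic Bandit Model

The action set is $\mathcal K=\{1,\dots,K\}$ with $K\ge2$. A distribution $p^*$ on $[0,1]^K$ is drawn from a known prior. Given $p^*$, the reward vectors $Y_1,Y_2,\dots$ are i.i.d. with law $p^*$. Their coordinates may be dependent. Put $\mu_a=\mathbb E[Y_{t,a}\mid p^*]$, and let $A^*\in\arg\max_a\mu_a$, with ties broken by a fixed rule. The Bayesian regret of the actions $A_1,\dots,A_T$ is

$$\mathbb E[R(T)]=\sum_{t=1}^T\mathbb E[\mu_{A^*}-\mu_{A_t}].$$

### 3.2 Graph Feedback Model

After playing $A_t$, the decision maker sees a set $O_t\ni A_t$ and the rewards $(Y_{t,a})_{a\in O_t}$. The set $O_t$ is the out-neighborhood of $A_t$ in a directed graph with all self-loops. This graph is drawn independently of everything else and contains the edge $(i,a)$ with probability $G_t(i,a)$. The matrices $G_t$ are fixed in advance.

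A *deterministic graph* has entries in $\{0,1\}$. The *Erdős–Rényi model* has $G_t(i,a)=r_t$ for $i\ne a$. In a deterministic graph, a clique has edges in both directions between all its pairs, and an independent set has no edge between distinct members.

Let $\mathcal S$ be the probability simplex on $\mathcal K$. Two parameters cover both models.

**Definition 1.** For a feedback matrix $G$, let

$$\kappa(G)=\Big(\min_{x\in\mathcal S}x^\top Gx\Big)^{-1},\qquad Q(G)=\sup_{x\in\mathcal S}\sum_{a:\,x(a)>0}\frac{x(a)}{(G^\top x)(a)}.$$

We write $\kappa_t=\kappa(G_t)$ and $Q_t=Q(G_t)$.

**Proposition 1.** *We always have $1\le\kappa(G)\le\min\{K,Q(G)\}$. For a deterministic graph, $\kappa(G)\le2\beta(G)$ and $Q(G)\le\mathrm{mas}(G)\le\chi(G)$. For the Erdős–Rényi model with parameter $r$, we have $\kappa(G)=Q(G)=K/(1+(K-1)r)$.*

### 3.3 Randomized Policies

Let $\mathcal F_t$ be the history before round $t$, and write $\mathbb P_t,\mathbb E_t,I_t$ for probability, expectation and mutual information given $\mathcal F_t$. A policy draws $A_t$ from an $\mathcal F_t$-measurable distribution $\pi_t\in\mathcal S$, using fresh randomness.

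Let $\alpha_t(a)=\mathbb P_t(A^*=a)$ and let $H=H(\alpha_1)$ be the Shannon entropy of $A^*$. Logarithms are natural unless a base is shown. Except in Theorem 5, actions are labeled so that $\alpha_1(1)\ge\dots\ge\alpha_1(K)$. Define

$$\Delta_t(a)=\mathbb E_t[\mu_{A^*}-\mu_a],\qquad\bar\Delta_t=\alpha_t^\top\Delta_t,$$

$$g_t(i)=\mathbb E_t[H(\alpha_t)-H(\alpha_{t+1})\mid A_t=i],\qquad h_t(a)=I_t(A^*;Y_{t,a}).$$

Proposition 1 of LBS gives $G_th_t\le g_t$ when the coordinates of $Y_t$ are independent under the posterior. We let $\gamma_t$ denote either $g_t$ or, under that independence, $G_th_t$. All results hold for both choices.

## 4 Algorithms

The three policies in the main theorem of LBS are as follows.

- **TS-N** takes $\pi_t=\alpha_t$. It does not need to know $G_t$.
- **IDS-N** minimizes $(\pi^\top\Delta_t)^2/\pi^\top\gamma_t$ over $\pi\in\mathcal S$, with $0/0=0$.
- **IDSN-LP** minimizes $\pi^\top\Delta_t$ over $\pi\in\mathcal S$ subject to $\pi^\top\gamma_t\ge\alpha_t^\top\gamma_t$.

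Our sharpest bounds hold for the following class.

**Definition 2.** A policy is *anchored* if, in every round, $\pi_t\ge\alpha_t/2$ coordinatewise and $\pi_t^\top\Delta_t\le\frac32\bar\Delta_t$.

**Proposition 2.** *The distribution $\pi_t$ chosen by TS-N, IDS-N or IDSN-LP satisfies*

$$\pi_t^\top\Delta_t\le2\bar\Delta_t,\qquad(\pi_t^\top\Delta_t)^2\,\alpha_t^\top\gamma_t\le\bar\Delta_t^2\,\pi_t^\top\gamma_t.$$

*In particular TS-N is anchored, and so are the policies that use $\frac12(\alpha_t+\pi_t^{\text{IDS-N}})$ or $\frac12(\alpha_t+\pi_t^{\text{IDSN-LP}})$.*

These mixtures have no tuning parameter, and they add one coin flip and one posterior sample to the cost of a round.

## 5 Regret Analysis

We first give the key estimate and three bounds for general feedback, and then specialize them. All proofs are in the Appendix. The letters $c$ and $C$ denote positive universal constants, except where $c$ indexes a class in Appendix A.7.

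On a directed graph, TS-N can be very unlikely to observe a particular action. The next proposition shows that the *optimal* action nevertheless accumulates observations quickly. Let $N_t(a)$ be the number of observations of $a$ before round $t$.

**Proposition 3.** *Let $B\subseteq\mathcal K$. Suppose the numbers $w_s>0$ satisfy $x^\top G_sx\ge w_s\|x\|_1^2$ for all $x\ge0$ supported on $B$. Then, under any anchored policy and for all integers $n,t\ge1$,*

$$\mathbb P\big(A^*\in B,\ N_t(A^*)<n\big)\le\frac{8n}{\sum_{s\le t}w_s}.$$

*One may take $w_s=1/\kappa_s$ or $w_s=1/|B|$.*

The information ratio handles rounds in which the optimal action has a moderate chance of being observed. Proposition 3 and confidence bounds handle the others. Together they give our entropy bound.

**Theorem 1.** *For any prior and any deterministic or random graph feedback, every anchored policy satisfies*

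$$\mathbb E[R(T)]\le C\sqrt{H\sum_{t=1}^T\min\{Q_t,\ \kappa_t\log\log(eK)\}}.$$

The unmodified IDS policies satisfy a bound with no dependence on $K$.

**Theorem 2.** *For any prior and any deterministic or random graph feedback, TS-N, IDS-N and IDSN-LP satisfy*

$$\mathbb E[R(T)]\le2+\sqrt{\frac H2\sum_{t=1}^T\min\{Q_t,\ \kappa_t\log(eT)\}}.$$

Entropy does not determine the regret exactly. The following quantity does.

**Definition 3.** For real $\beta\ge1$, let $m_k=2^{k+\lfloor2^k/\beta\rfloor}$. Split the actions $2,3,\dots,K$, in this order, into consecutive blocks $B_1,B_2,\dots$ of sizes $m_1,m_2,\dots$. The last block may be incomplete. With $v_k=\alpha_1(B_k)$, put

$$\phi_k=\min\big\{Tv_k,\ \sqrt{2^kTv_k}\big\},\qquad\Phi(\alpha_1,\beta,T)=\sum_{k\ge1}\phi_k.$$

Informally, locating an $\epsilon$-better action inside $B_k$ takes about $2^k/\epsilon^2$ rounds. The term $\phi_k$ is the resulting regret when this search matters only with probability $v_k$.

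**Theorem 3.** *Let $\beta\ge1$ satisfy $\sum_{s\le t}1/\kappa_s\ge t/(2\beta)$ for all $t\le T$. For any prior, every anchored policy satisfies*

$$\mathbb E[R(T)]\le335\,\Phi(\alpha_1,\beta,T).$$

*If $\beta\le K$, then $\Phi(\alpha_1,\beta,T)\le2\sqrt{\beta T\log_2(2K/\beta)}$.*

### 5.1 Deterministic Graph

Proposition 1 turns these theorems into bounds in the independence number.

**Corollary 1.** *Consider any sequence of deterministic directed graphs.*

1. *TS-N, and every anchored policy, has regret at most $C\sqrt{H\sum_t\min\{\mathrm{mas}(G_t),\ \beta(G_t)\log\log(eK)\}}$.*
2. *TS-N, IDS-N and IDSN-LP have regret at most $2+\sqrt{H\sum_t\min\{\mathrm{mas}(G_t)/2,\ \beta(G_t)\log(eT)\}}$.*
3. *If $\beta(G_t)\le\beta$ for all $t$, every anchored policy has regret at most $335\,\Phi(\alpha_1,\beta,T)$.*

Part 1 is never worse than (1) or the bounds of Liu, Zheng and Shroff (2018), up to a constant factor. Part 2 is never worse than (1), up to the additive $2$. On a transitive tournament, the guarantee for TS-N falls from order $\sqrt{KTH}$ to order $\sqrt{TH\log\log K}$.

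### 5.2 Erdős–Rényi Random Graph

Here Theorems 1 and 2 recover the order of the bound of LBS, which is $\sqrt{\frac12H\sum_t\kappa_t}$. Theorem 3, applied with $\beta=K/m$, gives a bound of a different form.

**Corollary 2.** *Let $m=1+(K-1)\min_{t\le T}\frac1t\sum_{s\le t}r_s$. Every anchored policy has regret at most*

$$335\,\Phi(\alpha_1,K/m,T)\le670\sqrt{(KT/m)\log_2(2m)}.$$

Only running averages of $r_t$ enter this bound. If $r_t$ alternates $1,0,1,0,\dots$ and $\alpha_1$ is uniform, it gives $O(\sqrt{T\log K})$, while the bound of LBS has order $\sqrt{KT\log K}$.

## 6 Lower Bounds

Every instance in this section has one fixed deterministic graph and Bernoulli rewards that are independent given their means. The means are independent under the prior. The instances therefore satisfy the independence assumptions of LBS.

**Theorem 4.** *Fix any distribution $\alpha_1$ on $\mathcal K$ and any integers $\beta,T\ge1$. There are a graph with independence number at most $\beta$ and a prior under which $A^*$ has law $\alpha_1$, such that every policy satisfies*

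$$\mathbb E[R(T)]\ge2^{-21}\,\Phi(\alpha_1,\beta,T).$$

*This holds even if the policy knows the graph, the prior and $T$.*

Theorems 3 and 4 identify $\Phi$ as the worst-case Bayesian regret for every $(\alpha_1,\beta,T)$, up to universal constants. The construction arranges the blocks so that costly actions reveal cheaper ones but not conversely. The decision maker must then pay for each block separately.

**Corollary 3.** *For every integer $\beta\ge1$, there are instances with arbitrarily large $K$ and $T$, independence number at most $\beta$, and $H\le1$, on which every policy has regret at least*

$$c\sqrt{\beta T\max\{\log\log(eK),\ \log T\}}.$$

Hence neither logarithmic factor in Corollary 1 can be replaced by a function of smaller order. Our last result shows that the IDS policies need a modification to match TS-N.

**Theorem 5.** *Let $K\ge160^2$ and $T\ge4^K$. On the transitive tournament with $K$ actions there is a prior with $H\le3$ under which IDS-N and IDSN-LP have regret at least $\sqrt{KT}/960$, while every anchored policy has regret at most $4\sqrt T$.*

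On this graph $\beta=1$ and $\chi=K$. So (1) has the right order for the two IDS policies on this instance, and it overestimates the regret of TS-N by a factor of order $\sqrt K$. The IDS policies keep collecting cheap information about two nearly equal actions, and they never test the actions that cause most of the regret.

## 7 Conclusion

For directed feedback, the independence number can replace the clique cover number in the entropy bound at the price of a factor $\sqrt{\log\log K}$, and this price is unavoidable. The exact worst-case order for each law of the optimal action is $\Phi$. Thompson Sampling attains it. IDS-N and IDSN-LP do not, but their equal mixtures with Thompson Sampling do.

Our characterization is a worst case over graphs with a given independence number. The exact order for each individual graph, and for each sequence of unequal independence numbers, remains open. We have not optimized constants. The lower bounds use priors designed for the purpose, so they do not conflict with the good empirical performance that LBS report for IDS under Beta priors.

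## References

Alon, N.; Cesa-Bianchi, N.; Dekel, O.; and Koren, T. 2015. Online learning with feedback graphs: Beyond bandits. *COLT*.

Alon, N.; Cesa-Bianchi, N.; Gentile, C.; Mannor, S.; Mansour, Y.; and Shamir, O. 2014. Nonstochastic multi-armed bandits with graph-structured feedback. arXiv:1409.8428.

Bubeck, S., and Liu, C.-Y. 2013. Prior-free and prior-dependent regret bounds for Thompson Sampling. *NIPS*.

Chen, H.; He, Y.; and Zhang, C. 2023. On interpolating experts and multi-armed bandits. arXiv:2307.07264.

Cohen, A.; Hazan, T.; and Koren, T. 2016. Online learning with feedback graphs without the graphs. *ICML*.

Eldowa, K.; Esposito, E.; Cesari, T.; and Cesa-Bianchi, N. 2023. On the minimax regret for online learning with feedback graphs. *NeurIPS*.

Hao, B.; Lattimore, T.; and Qin, C. 2022. Contextual information-directed sampling. *ICML*.

Kirschner, J.; Lattimore, T.; Vernade, C.; and Szepesvári, C. 2021. Asymptotically optimal information-directed sampling. *COLT*.

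Lattimore, T. 2015. The Pareto regret frontier for bandits. *NIPS*.

Lattimore, T., and Szepesvári, C. 2019. An information-theoretic approach to minimax regret in partial monitoring. *COLT*.

Liu, C.-Y., and Li, L. 2016. On the prior sensitivity of Thompson Sampling. *ALT*.

Liu, F.; Buccapatnam, S.; and Shroff, N. 2018. Information directed sampling for stochastic bandits with graph feedback. *AAAI*. arXiv:1711.03198.

Liu, F.; Zheng, Z.; and Shroff, N. 2018. Analysis of Thompson Sampling for graphical bandits without the graphs. *UAI*. arXiv:1805.08930.

Lykouris, T.; Tardos, É.; and Wali, D. 2020. Feedback graph regret bounds for Thompson Sampling and UCB. *ALT*.

Mannor, S., and Shamir, O. 2011. From bandits to experts: On the value of side-observations. *NIPS*.

Motzkin, T. S., and Straus, E. G. 1965. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics* 17:533–540.

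Russo, D., and Van Roy, B. 2014. Learning to optimize via posterior sampling. *Mathematics of Operations Research* 39(4):1221–1243.

Russo, D., and Van Roy, B. 2016. An information-theoretic analysis of Thompson sampling. *JMLR* 17(68):1–30.

Shufaro, I.; Merlis, N.; Weinberger, N.; and Mannor, S. 2024. On bits and bandits: Quantifying the regret-information trade-off. arXiv:2405.16581.

Tossou, A.; Dimitrakakis, C.; and Dubhashi, D. 2017. Thompson sampling for stochastic bandits with graph feedback. *AAAI*.

Zimmert, J., and Lattimore, T. 2019. Connections between mirror descent, Thompson sampling and the information ratio. *NeurIPS*.

## Appendix A: Proofs

We begin with three known facts, some notation and four lemmas.

**Fact 1** (Motzkin and Straus 1965). *If $\bar G$ is the adjacency matrix of an undirected graph with unit diagonal, then $\min_{x\in\mathcal S}x^\top\bar Gx=1/\beta(\bar G)$.*

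**Fact 2** (Alon et al. 2014, Lemma 10). *Every deterministic directed graph with self-loops satisfies $Q(G)\le\mathrm{mas}(G)$.*

List the successive observations of action $a$, extended by fresh samples after round $T$. Given the past and $p^*$, the event $a\in O_t$ is independent of $Y_t$. Hence these observations are i.i.d. given $p^*$. Let $\bar X_{a,j}$ be the average of the first $j$ of them, with $\bar X_{a,0}=0$.

**Fact 3** (Hoeffding's maximal inequality). *For either sign, $\epsilon>0$ and $n\ge1$,*

$$\mathbb P\big(\exists j\ge n:\ \pm(\bar X_{a,j}-\mu_a)>\epsilon\ \big|\ p^*\big)\le e^{-2n\epsilon^2}.$$

This is Ville's inequality for the supermartingale $\exp(\pm4\epsilon j(\bar X_{a,j}-\mu_a)-2j\epsilon^2)$.

**Notation.** Put $\delta_t(a)=\mathbb E_t[\mu_a\mid A^*=a]-\mathbb E_t[\mu_a]$, with $\delta_t(a)=0$ if $\alpha_t(a)=0$. Then $\bar\Delta_t=\mathbb E_t[\delta_t(A^*)]$. Let $\tilde A_t$ be an auxiliary draw from $\alpha_t$, independent of everything else given $\mathcal F_t$. For an $\mathcal F_t$-measurable set $D$ of actions, define

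$$\rho_t(D)=\mathbb E[\delta_t(A^*)\mathbf 1_D(A^*)]=\mathbb E\big[\mu_{A^*}\mathbf 1_D(A^*)-\mu_{\tilde A_t}\mathbf 1_D(\tilde A_t)\big].$$

For a fixed set $B$, put $\rho(B)=\sum_{t\le T}\rho_t(B)$. Every anchored policy satisfies

$$\mathbb E[R(T)]\le\tfrac32\rho(\mathcal K).\tag{2}$$

Let $Z_t(a)=\bar X_{a,N_t(a)}-\mu_a$. The empirical means are $\mathcal F_t$-measurable, and $A^*$ and $\tilde A_t$ have the same law given $\mathcal F_t$. Therefore

$$\rho_t(D)=\mathbb E\big[-Z_t(A^*)\mathbf 1_D(A^*)+Z_t(\tilde A_t)\mathbf 1_D(\tilde A_t)\big],$$

and so

$$\rho_t(D)\le\int_0^1\Big[\mathbb P\big(A^*\in D,\,Z_t(A^*)<-\epsilon\big)+\mathbb P\big(\tilde A_t\in D,\,Z_t(\tilde A_t)>\epsilon\big)\Big]d\epsilon.\tag{3}$$

For the same reason, Proposition 3 also holds with $\tilde A_t$ in place of $A^*$.

For $L\ge1$, $x\ge1$ and $0<\epsilon\le1$, the integer $n=\lceil(L+2\log x)/(2\epsilon^2)\rceil$ satisfies

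$$e^{-2n\epsilon^2}\le\frac{e^{-L}}{x^2},\qquad\frac L{\epsilon^2}\le8n\le(12+8\log x)\frac L{\epsilon^2}.\tag{4}$$

We also use $\int_1^\infty(\log x)^jx^{-2}dx=j!$. Finally, let $o_t=G_t^\top\alpha_t$ and $U_t=\kappa_t\,o_t(A^*)$.

**Lemma 1.** *Under any policy, $\sum_{t\le T}\mathbb E[\pi_t^\top g_t]\le H$. For both choices of $\gamma_t$,*

$$\alpha_t^\top\gamma_t\ge2\,\mathbb E_t[o_t(A^*)\delta_t(A^*)^2].$$

*Proof.* The first sum telescopes. For the second claim, fix a set $O$ of actions. Mutual information is an average of Kullback–Leibler divergences, so

$$I_t(A^*;Y_{t,O})=\sum_a\alpha_t(a)\,D\big(\mathbb P_t(Y_{t,O}\in\cdot\mid A^*=a)\,\big\|\,\mathbb P_t(Y_{t,O}\in\cdot)\big)\ge2\sum_{a\in O}\alpha_t(a)\delta_t(a)^2.$$

The inequality applies data processing to coordinate $a$ and then Pinsker's inequality. Averaging over $O_t$, or taking singletons when $\gamma_t=G_th_t$, gives $\gamma_t(i)\ge2\sum_aG_t(i,a)\alpha_t(a)\delta_t(a)^2$. Now average over $i\sim\alpha_t$. ∎

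**Lemma 2.** *For all $y>0$ we have $\mathbb P_t(U_t\le y)\le y$. If $\mathbb P(F)\le v$ and $0<\eta\le v$, then*

$$\mathbb E\Big[\frac{\mathbf 1_F\,\mathbf 1\{U_t>\eta\}}{o_t(A^*)}\Big]\le\min\{Q_t,\ \kappa_t\log(ev/\eta)\}.$$

*The same bound holds for $\mathbb E_t$ with $v=1$.*

*Proof.* Let $x$ be the restriction of $\alpha_t$ to $\{a:\kappa_to_t(a)\le y\}$. Then

$$\|x\|_1^2/\kappa_t\le x^\top G_tx\le o_t^\top x\le y\|x\|_1/\kappa_t,$$

so $\|x\|_1\le y$. This is the first claim. The bound by $Q_t$ is the definition of $Q_t$. For the other bound,

$$\mathbb E\big[\mathbf 1_F\mathbf 1\{U_t>\eta\}/U_t\big]\le\int_0^{1/\eta}\min\{v,1/z\}\,dz=\log(ev/\eta).\qquad∎$$

**Lemma 3.** *Under an anchored policy, every action $a$ satisfies*

$$\rho(\{a\})\le\min\Big\{T(1-\alpha_1(a)),\ 2\sqrt{T\alpha_1(a)(1-\alpha_1(a))}\Big\}.$$

*Proof.* The first bound follows from $\rho_t(\{a\})\le\mathbb P(A^*=a,\tilde A_t\ne a)\le1-\alpha_1(a)$.

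For the second, let $x_t=\alpha_t(a)$ and $V_t=\sqrt{x_t(1-x_t)}$. Suppose $V_t>0$. Let $\nu_1$ and $\nu_0$ be the laws of the action and feedback of round $t$, given $\mathcal F_t$ and given $A^*=a$ or $A^*\ne a$ respectively. Let $b_t$ be the difference between the two corresponding means of $Y_{t,a}$. Then $x_t\delta_t(a)=V_t^2b_t$. Bayes' rule gives

$$\mathbb E_tV_{t+1}=V_t\int\sqrt{d\nu_0\,d\nu_1}.$$

The action has law $\pi_t$ under both measures. When it equals $a$, the two feedback laws have total variation distance at least $|b_t|$. For any two laws, one minus their Hellinger affinity is at least half their squared total variation distance. Hence

$$V_t-\mathbb E_tV_{t+1}\ge V_t\,\pi_t(a)\,b_t^2/2\ge V_tx_tb_t^2/4.$$

Since $V_t^2\le x_t$, we obtain $(x_t\delta_t(a))^2\le4V_t(V_t-\mathbb E_tV_{t+1})$. This also holds when $V_t=0$. The process $V_t$ is a nonnegative supermartingale, so Cauchy–Schwarz gives $\rho(\{a\})\le2\sqrt{TV_1\cdot V_1}$. ∎

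**Lemma 4.** *Consider an anchored policy and a set $B$ with $v=\alpha_1(B)$. Suppose $d,L\ge1$ satisfy $|B|\le dLe^L$ and*

$$\mathbb P(A^*\in B,\ N_t(A^*)<n)\le8dn/t\quad\text{for all }n\ge1,\ t\le T.$$

*Then $\rho(B)\le\min\{Tv,\ 156\sqrt{dLTv}\}$.*

*Proof.* The bound $Tv$ is immediate, and we may assume $v>0$. Let $f_1(\epsilon)$ and $f_2(\epsilon)$ be the sums over $t\le T$ of the two probabilities in (3), with $D=B$. Each is at most $Tv$. Put $\epsilon_0=\sqrt{dL/(Tv)}$. For $\epsilon=x\epsilon_0\le1$ with $x\ge1$, choose $n$ as in (4). Note that $dL/\epsilon^2=Tv/x^2$.

*Fewer than $n$ observations.* Put $y=8dn$. By (4), $Tv/x^2\le y\le(12+8\log x)Tv/x^2$. The contribution of this case to either $f_i$ is at most

$$\sum_{t\le T}\min\{v,y/t\}\le y\big(1+\log^+(Tv/y)\big)\le\frac{Tv}{x^2}(12+8\log x)(1+2\log x).$$

The integral of the right side over $x\ge1$ is $76\,Tv$.

*At least $n$ observations, in $f_1$.* The action $A^*$ is a function of $p^*$. By Fact 3 the contribution is at most $Tve^{-2n\epsilon^2}\le Tv/x^2$.

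*At least $n$ observations, in $f_2$.* Given $\mathcal F_t$ and $p^*$, the law of $A_t$ is $\pi_t\ge\alpha_t/2$. So we may replace $\tilde A_t$ by $A_t$ at the cost of a factor $2$. Each play of $a$ increases $N_t(a)$, so $a$ is played at most once at each value of its count. The contribution is therefore at most

$$2|B|\sum_{j\ge n}e^{-2j\epsilon^2}\le\frac{3|B|e^{-2n\epsilon^2}}{\epsilon^2}\le\frac{3Tv}{x^4}.$$

Each of the last two contributions integrates to $Tv$ over $x\ge1$. Adding the range $\epsilon\le\epsilon_0$ gives $\rho(B)\le\epsilon_0Tv\,(2+2\cdot76+1+1)$. ∎

### A.1 Proof of Proposition 1

For $x\in\mathcal S$ we have $1/K\le\|x\|_2^2\le x^\top Gx\le1$. Cauchy–Schwarz gives $1\le Q(G)\,x^\top Gx$. This proves the first claim.

For a deterministic graph, let $\bar G$ be the underlying undirected graph. Then $G+G^\top\ge\bar G$ entrywise, so Fact 1 gives $\kappa(G)\le2\beta(G)$. Fact 2 gives $Q(G)\le\mathrm{mas}(G)$. An acyclic set meets each clique at most once, so $\mathrm{mas}(G)\le\chi(G)$.

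In the Erdős–Rényi model, $(G^\top x)(a)=r+(1-r)x(a)$. By symmetry and convexity or concavity, the uniform distribution attains both extrema in Definition 1. ∎

### A.2 Proof of Proposition 2

For TS-N there is nothing to prove. For IDSN-LP, $\alpha_t$ is feasible, so $\pi_t^\top\Delta_t\le\bar\Delta_t$ and $\pi_t^\top\gamma_t\ge\alpha_t^\top\gamma_t$. Both claims follow.

Consider IDS-N and put $R=\pi_t^\top\Delta_t$. We may assume $R>0$. Then $\bar\Delta_t>0$, since otherwise $\alpha_t$ would have ratio zero. Lemma 1 then gives $\alpha_t^\top\gamma_t>0$. Comparing the ratios of $\pi_t$ and $\alpha_t$ proves the second claim and shows $\pi_t^\top\gamma_t>0$.

For $0\le s<1$, the ratio of $(1-s)\pi_t+s\alpha_t$ is at most

$$\frac{((1-s)R+s\bar\Delta_t)^2}{(1-s)\,\pi_t^\top\gamma_t},$$

with equality at $s=0$. By optimality of $\pi_t$, the logarithmic derivative of this expression at $0$ is nonnegative. That is, $2(\bar\Delta_t-R)/R+1\ge0$, which gives $R\le2\bar\Delta_t$. ∎

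### A.3 Proof of Proposition 3

Let $S_s=\{a\in B:N_s(a)<n\}$ and $q_s=\mathbb P(A^*\in S_s)$. The sets $S_s$ shrink with $s$, so $q_s$ is nonincreasing.

Let $x$ be the restriction of $\alpha_s$ to $S_s$. Given $\mathcal F_s$, the action $A^*$ is independent of $(A_s,O_s)$. Therefore

$$\mathbb P_s(A^*\in S_s\cap O_s)=\pi_s^\top G_sx\ge\tfrac12x^\top G_sx\ge\tfrac12w_s\,\alpha_s(S_s)^2.$$

By Jensen's inequality, $\mathbb P(A^*\in S_s\cap O_s)\ge w_sq_s^2/2$.

The event $A^*\in S_j\cap O_j$ occurs for at most $n$ indices $j\ge s$, and for none unless $A^*\in S_s$. Taking expectations gives

$$\sum_{j=s}^tw_jq_j^2\le2nq_s\qquad\text{for all }s\le t.\tag{5}$$

Assume $q_t>0$. The sets $J_i=\{s\le t:2^iq_t\le q_s<2^{i+1}q_t\}$, $i\ge0$, partition $\{1,\dots,t\}$. For nonempty $J_i$, apply (5) with $s=\min J_i$. This gives $\sum_{j\in J_i}w_j\le4n/(2^iq_t)$. Summing over $i$ yields $\sum_{j\le t}w_j\le8n/q_t$.

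The choice $w_s=1/\kappa_s$ is valid by definition. The choice $w_s=1/|B|$ is valid because $x^\top G_sx\ge\|x\|_2^2$. ∎

### A.4 Proof of Theorem 1

Put $u=1-\alpha_1(1)$. If $u=0$, the regret is zero by (2) and Lemma 3, so assume $u>0$. Since action $1$ is the most likely one and every other action has probability at most $u$,

$$H\ge\log(1/\alpha_1(1))\ge u,\qquad H\ge u\log(1/u).\tag{6}$$

Define

$$\ell=\log(eK),\qquad\eta=u/\ell^2,\qquad\Gamma=\sum_{t\le T}\kappa_t,\qquad W_t=\sum_{s\le t}1/\kappa_s.$$

Let $\Omega=\sum_{t\le T}\min\{Q_t,\ \kappa_t(1+2\log\ell)\}$. By Proposition 1, $T\le\Gamma\le\Omega$. In round $t$, split the actions into $\{1\}$,

$$D_t=\{a\ne1:\kappa_to_t(a)\le\eta\},$$

and the remaining set $D_t'$.

*Action 1.* Lemma 3 and (6) give $\rho(\{1\})\le2\sqrt{Tu}\le2\sqrt{\Omega H}$.

*The sets $D_t'$.* Since $\pi_t\ge\alpha_t/2$, Lemma 1 gives $\sum_t\mathbb E[o_t(A^*)\delta_t(A^*)^2]\le H$. Apply Cauchy–Schwarz, and then Lemma 2 with $F=\{A^*\ne1\}$ and $v=u$:

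$$\sum_t\rho_t(D_t')\le\sqrt{H\sum_t\mathbb E\Big[\frac{\mathbf 1\{A^*\ne1,\ U_t>\eta\}}{o_t(A^*)}\Big]}\le\sqrt{\Omega H}.$$

*The sets $D_t$.* By Lemma 2, each probability in (3) is at most $\eta$. By Proposition 3 with $B=\mathcal K$, Fact 3 and a union bound, each is also at most $8n/W_t+Ke^{-2n\epsilon^2}$ for every $n\ge1$.

Put $L=\log(eK/\eta)$ and $\epsilon_0=\sqrt{L/(\eta W_t)}$. For $\epsilon=x\epsilon_0\le1$ with $x\ge1$, the choice (4) bounds each probability by $\eta(13+8\log x)/x^2$. Integrating,

$$\rho_t(D_t)\le2\eta\epsilon_0(1+21)=44\sqrt{\eta L/W_t}.$$

By (6) and $2\log\ell\le\ell$,

$$\eta L=\frac u{\ell^2}\big(\ell+2\log\ell+\log(1/u)\big)\le\frac{3H}\ell.$$

It remains to sum $W_t^{-1/2}$. We use Knopp's inequality $\sum_{t\le T}t/W_t\le2\Gamma$. To verify it, note that Cauchy–Schwarz gives $t^2(t+1)^2/4\le W_t\sum_{s\le t}s^2\kappa_s$, and that

$$\sum_{t\ge s}\frac4{t(t+1)^2}\le2\sum_{t\ge s}\Big(\frac1{t^2}-\frac1{(t+1)^2}\Big)=\frac2{s^2}.$$

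For $t\le T/K$ we use $W_t\ge t/K$. For the other rounds we use Cauchy–Schwarz and $\sum_{T/K<t\le T}1/t\le\ell$. Together these give

$$\sum_{t\le T}W_t^{-1/2}\le2\sqrt T+\sqrt{2\Gamma\ell}\le4\sqrt{\Gamma\ell}.$$

Hence $\sum_t\rho_t(D_t)\le305\sqrt{\Omega H}$.

Adding the three parts and using (2) gives $\mathbb E[R(T)]\le462\sqrt{\Omega H}$. Finally, $1+2\log\ell\le4\log\ell$ for $K\ge2$. ∎

### A.5 Proof of Theorem 2

Let $\omega_t=\min\{Q_t,\kappa_t\log(eT)\}$. Split $\bar\Delta_t=\mathbb E_t[\delta_t(A^*)]$ according to whether $U_t\le1/T$. Lemmas 1 and 2 and Cauchy–Schwarz give

$$\bar\Delta_t\le\frac1T+\sqrt{\frac{\omega_t}2\,\alpha_t^\top\gamma_t}.$$

If $\bar\Delta_t>0$, multiply by $\pi_t^\top\Delta_t/\bar\Delta_t$ and apply both parts of Proposition 2:

$$\pi_t^\top\Delta_t\le\frac2T+\sqrt{\frac{\omega_t}2\,\pi_t^\top\gamma_t}.$$

If $\bar\Delta_t=0$, the left side is zero. Sum over $t$, take expectations, and use Cauchy–Schwarz, $\gamma_t\le g_t$ and Lemma 1. ∎

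### A.6 Proof of Theorem 3

We apply Lemma 4 to each nonempty block.

- If $2^k<\beta$, then $|B_k|\le2^k$. Take $d=2^k$ and $L=1$, and use Proposition 3 with $w_s=2^{-k}$.
- If $2^k\ge\beta$, take $d=2\beta$ and $L=2^k/\beta$, and use Proposition 3 with $w_s=1/\kappa_s$. Here $|B_k|\le2^k2^L\le dLe^L$.

In both cases $dL\le2^{k+1}$, so $\rho(B_k)\le221\phi_k$. With $u=\sum_kv_k$, Lemma 3 and subadditivity give

$$\rho(\{1\})\le\min\{Tu,2\sqrt{Tu}\}\le\sum_k\min\{Tv_k,2\sqrt{Tv_k}\}\le\sqrt2\,\Phi.$$

The first claim follows from (2).

Let $B_j$ be the last nonempty block. Cauchy–Schwarz gives $\Phi\le\sqrt{2^{j+1}T}$. Either $2^{j-1}\le\beta$, or else $j\ge2$ and

$$K>m_{j-1}\ge\beta\,2^{2^{j-1}/\beta-1}.$$

When $\beta\le K$, both cases give $2^j\le2\beta\log_2(2K/\beta)$. ∎

### A.7 Proof of Theorem 4

**Step 1: selecting blocks.** Call $k$ *good* if $v_k>0$ and either $k=1$ or $v_{k-1}\le8v_k$. Every other $k$ has $\phi_k=0$ or $\phi_k\le\phi_{k-1}/2$. Hence $\sum_{k\text{ good}}\phi_k\ge\Phi/2$.

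For good $k$, let $E_k$ be the set of even-numbered actions of $B_k$. We call these actions *candidates*. Each block starts at an even number and $\alpha_1$ is nonincreasing, so $\alpha_1(E_k)\ge v_k/2$. The non-candidates include all odd actions, so their total probability is at least $1/2$.

Fix a good $k$ and put

$$w_a=\frac{\alpha_1(a)}{\alpha_1(E_k)}\ \ (a\in E_k),\qquad\bar w=\max_aw_a,\qquad b=\min\{\beta,2^k\},\qquad L=\frac{2^k}b\ge1.$$

For $k\ge2$, each action of $B_k$ has probability at most $v_{k-1}/m_{k-1}$. Thus $\bar w\le16/m_{k-1}$. This also holds for $k=1$, since $m_0\le2$. Both cases in the definition of $b$ give $m_{k-1}\ge b\,2^{L/2-2}$. Therefore

$$b\bar w\le64\cdot2^{-L/2}.\tag{7}$$

Deal the actions of $E_k$ cyclically, in decreasing order of weight, into classes $1,\dots,b$. Each class receives weight at most $1/b+\bar w\le65/b$. Do this for every good $k$, and put all non-candidates in class $1$.

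**Step 2: the instance.** For good $k$, let $\epsilon_k$ be the largest element of $\{1,\frac12,\frac14,\dots\}$ with $Tv_k\epsilon_k^2\le2^k$. Then $Tv_k\epsilon_k\ge\phi_k/2$. Put $c_0=2^{-14}$. Set $d_a=c_0\epsilon_k$ for $a\in E_k$, and $d_a=0$ for non-candidates.

The graph has the edge $(i,a)$ exactly when $i$ and $a$ are in the same class and $d_a\le d_i$. Any two actions of a class are adjacent, so the independence number is at most $\beta$.

Choose a total order $\prec$ that starts with action $1$ and along which $d_a$ is nondecreasing. Independently, switch each action $a$ *on* with probability

$$q_a=\frac{\alpha_1(a)}{\sum_{i\preceq a}\alpha_1(i)}.$$

Action $1$ is always on. An action that is on has mean $\frac12+d_a$. A candidate that is off has mean $\frac12-d_a$, and a non-candidate that is off has mean $\frac14$. Rewards are independent Bernoulli variables.

The $\prec$-last action that is on is optimal, and we break ties in its favor. A telescoping product gives

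$$\mathbb P(A^*=a)=q_a\prod_{i\succ a}(1-q_i)=\alpha_1(a).$$

The probability that no candidate is on equals the total probability of the non-candidates, which is at least $1/2$. So the probability that $a$ is the only candidate that is on is at least $q_a/2\ge\alpha_1(a)/2$.

Fix a policy and condition on the states of the non-candidates. Let $P_0$ and $R_0$ be the law of the history and the expected regret when no candidate is on. Define $P_a$ and $R_a$ likewise when $a$ is the only candidate that is on. It suffices to bound from below

$$\tfrac12R_0+\tfrac12\sum_{k\text{ good}}\ \sum_{a\in E_k}\alpha_1(a)R_a.\tag{8}$$

**Step 3: explored blocks.** For $\epsilon\in\{1,\frac12,\frac14,\dots\}$, let $N(\epsilon)$ count the rounds with $d_{A_t}\ge c_0\epsilon$. Under $P_0$, action $a$ has gap at least $d_a$. Summing a geometric series gives

$$R_0\ge\frac{c_0}2\sum_\epsilon\epsilon\,\mathbb E_0N(\epsilon).$$

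For good $k$, define

$$\tau_k=\frac T2\sum_{j\le k,\ j\text{ good},\ \epsilon_j=\epsilon_k}v_j.$$

Then $\tau_k\le T/2$ and $\tau_k\epsilon_k^2\le\frac12\sum_{j\le k}2^j\le2^k$.

Call $k$ *explored* if $\mathbb E_0N(\epsilon_k)\ge\tau_k/4$. For each $\epsilon$, the largest explored $k$ with $\epsilon_k=\epsilon$ shows that

$$\mathbb E_0N(\epsilon)\ge\frac T8\sum_{k\text{ explored},\ \epsilon_k=\epsilon}v_k.$$

Consequently

$$\tfrac12R_0\ge\frac{c_0}{32}\sum_{k\text{ explored}}Tv_k\epsilon_k.\tag{9}$$

**Step 4: unexplored blocks.** Fix a good $k$ that is not explored, and let $F=\{N(\epsilon_k)<\tau_k\}$. Markov's inequality gives $P_0(F)\ge3/4$. We claim that

$$\sum_{a\in E_k}w_aP_a(F)\ge\tfrac14.\tag{10}$$

Generate the observations of each action from its own i.i.d. sequence. For $a\in E_k$, let $\Lambda_a(n)$ be the likelihood ratio of "on" against "off" for the first $n$ entries of its sequence. Under $P_0$ these are independent martingales of mean one. With $d=c_0\epsilon_k$,

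$$\mathbb E_0\Lambda_a(n)^2=\Big(1+\frac{4d^2}{1/4-d^2}\Big)^n\le e^{22nd^2}.$$

All members of $E_k$ in a class $c$ are observed in the same rounds. Let $N_c$ be the number of these rounds, so that $\sum_cN_c\le N(\epsilon_k)$. Put $M_c(n)=\sum_aw_a\Lambda_a(n)$, where the sum runs over these members. The likelihood ratio of the history under $P_a$ against $P_0$ is $\Lambda_a(N_c)$, where $c$ is the class of $a$. Hence

$$\sum_aw_aP_a(F)=\mathbb E_0\Big[\mathbf 1_F\sum_cM_c(N_c)\Big].$$

Let $n_0=\lfloor130\tau_k/b\rfloor$. On $F$, fewer than $b/130$ classes have $N_c>n_0$, and their total weight is at most $1/2$. Discarding them, we have on $F$

$$\sum_cM_c(N_c)\ge\tfrac12-\sum_c\max_{n\le n_0}|M_c(n)-M_c(0)|.$$

Put $s=2860c_0^2$, so that $22n_0d^2\le sL$. Then $\mathrm{Var}_0\,M_c(n_0)\le\bar wM_c(0)(e^{sL}-1)$. Since $s\le(\log2)/2$, convexity in $s$ gives $e^{sL}-1\le3s\,2^{L/2}$. Doob's $L^2$ inequality, Cauchy–Schwarz over the $b$ classes, and (7) now yield

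$$\mathbb E_0\sum_c\max_{n\le n_0}|M_c(n)-M_c(0)|\le2\sqrt{b\bar w(e^{sL}-1)}\le16\sqrt{3s}\le\tfrac18.$$

Thus the left side of (10) is at least $\frac38-\frac18$, which proves the claim.

On $F$, an action $a\in E_k$ is played fewer than $T/2$ times. Under $P_a$, every other action has gap at least $c_0\epsilon_k$. By (10),

$$\tfrac12\sum_{a\in E_k}\alpha_1(a)R_a\ge\frac{v_k}4\cdot\frac{c_0\epsilon_kT}2\cdot\frac14=\frac{c_0}{32}Tv_k\epsilon_k.$$

Together with (9), this shows that (8) is at least

$$\frac{c_0}{32}\sum_{k\text{ good}}Tv_k\epsilon_k\ge\frac{c_0}{128}\Phi=2^{-21}\Phi.\qquad∎$$

### A.8 Proof of Corollary 3

Fix $\beta$ and let $J$ be large. Take $K=1+\sum_{k\le J}m_k$ and $T=2J4^J$. Spread the mass

$$v_k=\frac{\min\{1,\beta2^{-k}\}}{2J}$$

uniformly over $B_k$ for $k\le J$, and give the rest to action $1$. The resulting distribution is nonincreasing. Moreover,

$$H\le\sum_{k\le J}v_k\Big(1+\log\frac{m_k}{v_k}\Big)\le\sum_{k\le J}v_k\Big(\frac{2^k}\beta+1+2k+\log(2J)\Big)\le\frac12+\frac{\beta\,(5+\log(2J))}{2J}.$$

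This is at most $1$ for large $J$.

For $\log_2\beta\le k\le J$ we have $Tv_k\ge2^k$, and so $\phi_k=\sqrt{\beta T/(2J)}$. For large $J$ there are at least $J/2$ such $k$, which gives $\Phi\ge\sqrt{\beta TJ/8}$. Also $K\le2^{J+1+2^J}$, so both $\log\log(eK)$ and $\log T$ are at most $2J$ for large $J$. Apply Theorem 4. ∎

### A.9 Proof of Theorem 5

**The instance.** Let action $i$ reveal the actions $j\le i$. Put

$$\sigma=\frac1{12\sqrt T},\qquad\xi=\frac\sigma{20\sqrt K},\qquad d_j=2^j\sigma,\qquad q_j=\frac\xi{d_j}\quad(3\le j\le K).$$

Then

$$d_j\le\tfrac1{12},\qquad q_j\le2^{-j}/3200,\qquad K\xi\ge8\sigma,\qquad K\xi^2=\sigma^2/400.$$

The means are independent. We take $\mu_1=\frac12$, and $\mu_2=\frac12\pm\sigma$ with equal probabilities. For $j\ge3$, we take $\mu_j=\frac12+d_j$ with probability $q_j$ and $\mu_j=\frac12-d_j$ otherwise. Rewards are independent Bernoulli variables.

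We have $\alpha_1(j)\le q_j$ for $j\ge3$. Gibbs' inequality with weights $2^{-j}$ gives $H\le\mathbb E[A^*]\log2\le3$. By (2) and Lemma 3, an anchored policy has regret at most $3\sqrt T\,(1+\sum_{j\ge3}\sqrt{q_j})\le4\sqrt T$.

**Quiet rounds.** Let $x_t=\mathbb P_t(\mu_2>\frac12)$. Call round $t$ *quiet* if $x_t\in[\frac14,\frac34]$ and only actions $1$ and $2$ were played before it. Fix a quiet round and drop the index $t$. The means $\mu_j$ with $j\ge3$ still have their prior law. With $\zeta=\prod_j(1-q_j)\ge\frac34$,

$$\alpha(1)=\zeta(1-x),\qquad\alpha(2)=\zeta x,\qquad\tfrac34q_j\le\alpha(j)\le q_j.$$

First we estimate the information. Write $h=I_t(A^*;Y_{t,2})$. Pinsker's inequality, applied to the terms $A^*=1$ and $A^*=2$, gives

$$h\ge8\zeta\sigma^2x(1-x)\ge\sigma^2.$$

For $j\ge3$, bounding the Kullback–Leibler divergence by the chi-squared divergence gives

$$I_t(A^*;Y_{t,j})\le I_t(\mu_j;Y_{t,j})\le\frac{\mathrm{Var}(\mu_j)}{3/16}\le22\,\xi d_j.$$

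By independence and the chain rule, $g(i)\le h+\sum_{3\le j\le i}I_t(\mu_j;Y_{t,j})$ for $i\ge3$. So both choices of $\gamma$ satisfy

$$\gamma(1)=0,\qquad\gamma(2)=h,\qquad\gamma(i)\le h+44\,\xi d_i\quad(i\ge3).$$

Next we estimate the regret. We have $\Delta(1)=\alpha(2)\sigma+\sum_{j\ge3}\alpha(j)d_j$ and $|\Delta(1)-\Delta(2)|\le\sigma$. Therefore

$$4\sigma\le K\xi/2\le\Delta(1),\Delta(2)\le2K\xi.\tag{11}$$

For $j\ge3$ the posterior mean of $\mu_j$ is at most $\frac12-d_j/2$, and $\sigma\le d_j/8$. Hence $\Delta(j)\ge\Delta(2)+d_j/4$.

Consider any $\pi$ that gives positive mass to some $j\ge3$. Put

$$y=1-\pi(1),\qquad z=\sum_{j\ge3}\pi(j)d_j>0,\qquad y'=y+\frac{44\xi z}h>y,$$

and let $f(s)=(1-s)\Delta(1)+s\Delta(2)$. By (11), $\Delta(2)(y'-y)\le88K\xi^2z/\sigma^2\le z/4$. It follows that

$$\pi^\top\gamma\le hy',\qquad\pi^\top\Delta\ge f(y)+z/4\ge f(y)+\Delta(2)(y'-y).\tag{12}$$

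*IDS-N does not choose $\pi$.* By (11), $f(y)\ge\Delta(2)-(1-y)\sigma\ge\Delta(2)(1+y)/2$. Then (12) gives

$$\pi^\top\Delta>\Delta(2)\,\frac{1+y'}2\ge\Delta(2)\sqrt{y'}.$$

So the ratio of $\pi$ exceeds $\Delta(2)^2/h$, which is the ratio of playing action $2$.

*IDSN-LP does not choose $\pi$.* Its constraint level satisfies

$$\alpha^\top\gamma\le h(1-\alpha(1))+44K\xi^2\le\tfrac{13}{16}h+\tfrac{44}{400}h\le h.$$

Suppose $\pi$ is feasible, and let $y''=\min\{y',1\}$. The distribution $(1-y'',y'')$ on actions $1$ and $2$ is then feasible too. Its regret is $f(y'')\le f(y)+\sigma(y'-y)$. By (11) and (12), this is strictly less than $\pi^\top\Delta$.

**Conclusion.** In a quiet round both policies play action $1$ or $2$, and so incur conditional regret at least $K\xi/2$. By induction, all rounds are quiet until $x_t$ first leaves $[\frac14,\frac34]$.

The martingale $x_t$ starts at $\frac12$. By independence it changes only through observations of action $2$, and Bayes' rule bounds each increment by $2\sigma$. Doob's maximal inequality shows that it leaves the interval within $T$ rounds with probability at most $64\sigma^2T<\frac12$. Every round is therefore quiet with probability at least $\frac12$, and

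$$\mathbb E[R(T)]\ge\frac{TK\xi}4=\frac{\sqrt{KT}}{960}.\qquad∎$$
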